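# Multi-Server Secure Aggregation with Heterogeneous Security: Exact Key Rates for Broadcast and, with Private Server Coins, for Every Connected Server Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-server secure aggregation, each server collects masked inputs from its own users, and the servers communicate until all of them know the global sum. Prescribed sets of inputs must stay secret from servers that collude with prescribed sets of users. For servers that broadcast once, Li, Zhang, He and Caire gave the minimum source key rate in three regimes and bounds in a fourth. We determine it in all regimes by a single linear program.

More generally, we let the servers collude with one another and interact freely over any connected network of private and multicast channels. If they may toss private coins that are not counted as key, the program gives the exact source key rate for arbitrary protected and colluding sets. Acyclic networks, including broadcast, need no coins.

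On networks with cycles, coins can lower the key rate. When all inputs are protected and worst-case colluding sets can be chosen to spare one fixed user per server, we express the coin-free optimum of any network as a fractional spanning-tree problem. For pairwise private links with equal cluster sizes, all inputs protected and threshold collusion, we determine the complete trade-off between source key and coins.

## I. Introduction

Federated learning trains a model from updates that users compute on their own data. Because the updates can reveal that data, they are combined by secure aggregation [13], which discloses only their sum. In the information-theoretic formulation [12], a dealer distributes correlated keys in advance. The main cost is the size of the source key from which they are derived.

Li, Zhang, He and Caire [1] studied this cost when the users are divided among $U$ servers and both the protected sets and the colluding sets are arbitrary. They found the optimal communication rates, but left the key rate open in one of four regimes. Their model also fixes the second hop: every server broadcasts once, and servers do not collude with each other.

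This paper closes the open regime and then makes the second hop part of the design problem. The change matters even in the symmetric case. Suppose each server has $V$ users, all inputs are protected, and one server colludes with at most $t\le (U-1)(V-1)$ users. Broadcast requires source key rate $U+V+t-2$ [2]. We show that the optimum with pairwise private links and no coins is $V+t+1-2/U$, which stays bounded as $U$ grows.

Two difficulties arise. A converse must now cover every interactive protocol, linear or not. Moreover, on a network with cycles, what a server learns depends on the protocol, and reducing one server's view can enlarge another's.

### A. Related Work

Heterogeneous security was introduced by Li, Zhao and Sun [3], who solved the single-server case with a linear program. Decentralized and hierarchical versions appear in [4] and [5]. We take from [3] the use of chain-rule entropies as program variables and the use of generic fractional keys. The two types of key inequality in Lemma 2 appear for one-shot protocols in [1], [3].

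Private computation on incomplete networks is studied in [9], [10]. The pad protocol of Section IV-D is classical [11], and its privacy on general graphs is analyzed in [8]. Lemma 1 is a keyed form of a standard recoverability fact; see [11] and [6, Lemma 1]. Aggregation along several spanning trees is a standard All-Reduce method [7].

The closest work on interaction is that of Sun [6], who determined the local randomness needed for secure summation on a complete graph without a dealer. Theorem 3 uses his protocol at one end of its trade-off, and its converse adapts his averaging over links. Theorem 2 replaces symmetric averaging by a greedy argument in the style of Edmonds [14], which applies to every network.

### B. Summary of Contributions

- We determine the rate region of the model of [1] for all parameters (Corollary 1). In the open regime, both bounds of [1] can miss the optimum by an amount linear in the number of users.
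- With free server coins, we determine the source key rate for every connected network and arbitrary server coalitions, protected sets and colluding sets (Theorem 1).
- For full protection and anchored collusion (Definition 4), we determine the coin-free key rate of every connected network (Theorem 2). It is also the minimum of key and coins together.
- For pairwise private links with equal clusters, full protection and threshold collusion, we determine the trade-off between key and coins (Theorem 3).

*Paper Organization:* Section II gives the model and Section III the results. Sections IV–VI contain the converses and constructions. Section VII proves that the constructions are secure, and Section VIII concludes.

*Notation:* Let $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. For an index set $B$, write $W_B=(W_i)_{i\in B}$, $W_B^+=\sum_{i\in B}W_i$ and $b(B)=\sum_{i\in B}b_i$. Entropies are in $q$-ary units.

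## II. Problem Formulation

There are $U\ge3$ servers. The set $\mathcal K$ of $K$ users is partitioned into clusters $\mathcal K_1,\dots,\mathcal K_U$ of sizes $V_u\ge1$. For $A\subseteq[U]$, put $\mathcal K_A=\bigcup_{u\in A}\mathcal K_u$.

User $i$ holds a uniform input $W_i\in\mathbb F_q^L$ and a key $Z_i$, which is a function of a source key $Z_\Sigma$. Server $u$ may hold private *coins* $\Theta_u$. All inputs, the source key and the coins of the individual servers are mutually independent. We abbreviate $W=W_{\mathcal K}$ and $W^+=W^+_{\mathcal K}$.

**Communication protocol.** User $i$ sends its server a message $X_i$ that is a function of $(W_i,Z_i)$.

The servers are joined by a *backbone* $\mathcal E$, which is a connected hypergraph on $[U]$. Each $e\in\mathcal E$ is a *channel* with at least two members, and a transmission by one member is heard by exactly the members of $e$. The backbone is *acyclic* if its server–channel incidence graph is a tree.

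The second hop is a finite sequence of transmissions whose senders, channels and lengths are fixed in advance. Each transmission is a function of the sender's coins, its users' messages and the earlier transmissions on its channels. Let $M_e$ be the transcript of $e$, and let $\partial A$ be the set of channels meeting $A\subseteq[U]$. The view of $A$ is

$$G_A=(X_{\mathcal K_A},\Theta_A,M_{\partial A}).\tag{1}$$

Every server must decode:

$$\text{[Correctness]}\qquad H(W^+\mid G_{\{u\}})=0\quad\text{for all }u\in[U].\tag{2}$$

**Security model.** As in [1], the protected sets $\mathcal S$ and the colluding user sets $\mathcal T$ are nonempty families closed under taking subsets. We assume that $P=\bigcup_{S\in\mathcal S}S$ is nonempty and that $|T|\le K-2$ for $T\in\mathcal T$. The server coalitions form a family $\mathcal A$ of nonempty subsets of $[U]$ that contains all singletons. For all $A\in\mathcal A$, $S\in\mathcal S$ and $T\in\mathcal T$, we require

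$$\text{[Security]}\qquad I(G_A;W_S\mid W^+,W_T,Z_T)=0.\tag{3}$$

*Full protection* means $\mathcal K\in\mathcal S$.

**Performance metrics.** The rates $R_X$, $R_{Z_\Sigma}$ and $R_\Theta$ are the lengths of one user message, of the source key and of all coins together, each divided by $L$. A tuple is achievable if, for some $L$, a scheme satisfying (2) and (3) has rates no larger. The optimal region is the closure of the set of achievable tuples. The field $\mathbb F_q$ is fixed and arbitrary.

The model of [1] is the case $\mathcal E=\{[U]\}$ with singleton coalitions and no coins, in which server $u$ broadcasts a single function of $X_{\mathcal K_u}$ at rate $R_Y$. Outside this case we do not constrain second-hop traffic.

### A. Auxiliary Definitions

**Definition 1 (Blocks).** For $A\in\mathcal A$, delete the channels in $\partial A$. The servers outside $A$ then split into connected components. The *blocks* of $A$ are the sets $\mathcal K_D$ for these components $D$, together with the singletons $\{i\}$ for $i\in\mathcal K_A$. They form a partition $\Pi_A$ of $\mathcal K$.

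**Definition 2 (Configurations).** Let $A\in\mathcal A$, $T\in\mathcal T$ and $\mathcal J\subseteq\Pi_A$. Put
$$J=\bigcup_{B\in\mathcal J}B,\qquad Q=\mathcal K\setminus(J\cup T).$$
The triple $(A,T,\mathcal J)$ is a *configuration* if no block of $\mathcal J$ lies inside $T$, $J\setminus T\in\mathcal S$, and $Q\ne\emptyset$.

**Example 1.** Take the model of [1] with $U=3$, $V_1=V_2=m$ and $V_3=4m$. Let $\mathcal S$ consist of the subsets of $P=\mathcal K_1\cup\mathcal K_2$. Let $\mathcal T$ consist of the subsets of $\mathcal K_3$ of size at most $4m-2$, and the subsets of $P$ that contain neither $\mathcal K_1$ nor $\mathcal K_2$.

The blocks of server 1 are its $m$ singletons, $\mathcal K_2$ and $\mathcal K_3$. For any pair $Q\subset\mathcal K_3$, the first $m+1$ of these blocks form a configuration with $T=\mathcal K_3\setminus Q$.

**Definition 3 (Labeled trees).** A *labeled tree* $\tau$ is a spanning tree on $[U]$ in which each edge is labeled by a channel containing both of its ends. Let $\deg_\tau(A)$ be the number of edges whose label lies in $\partial A$.

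**Definition 4 (Anchored collusion).** Let $\kappa_A=\max_{T\in\mathcal T}|T\cup\mathcal K_A|$. Collusion is *anchored* if there is a set $N$ of *anchors*, one user from each cluster, such that for every $A\in\mathcal A$ this maximum is attained by some $T$ disjoint from $N$.

For instance, collusion is anchored when any $t_u\le V_u-1$ users from each cluster $u$ may collude.

## III. Main Result

**Theorem 1.** *For any backbone and any $(\mathcal A,\mathcal S,\mathcal T)$ as above, let $\rho^*$ be the minimum of $\rho$ over $(\rho,b)$ subject to*

$$\rho\ge|\mathcal J|+b(T)\quad\text{for every configuration},\tag{4}$$
$$b(Q)\ge1\quad\text{for every configuration with }\mathcal J\ne\emptyset,\tag{5}$$
$$b\in[0,1]^{\mathcal K},\qquad b_i=1\text{ for }i\in P.\tag{6}$$

*Every scheme, whatever its coin rate, has $R_X\ge1$ and $R_{Z_\Sigma}\ge\rho^*$. A linear scheme with server coins attains both bounds. If the backbone is acyclic, a linear scheme without coins attains them.*

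The program is feasible, since $b\equiv1$ and $\rho=K-1$ satisfy it.

**Corollary 1.** *In the model of [1], for all parameters, the optimal region is*
$$\mathcal R^*=\{(R_X,R_Y,R_{Z_\Sigma}):R_X\ge1,\ R_Y\ge1,\ R_{Z_\Sigma}\ge\rho^*\}.$$

**Remark 1 (Interpretation of Theorem 1).** Under any protocol, a coalition that also knew the keys of a block could decode that block's sum. Each block of $\mathcal J$ therefore needs one unit of key beyond the $b(T)$ units held by colluders, which gives (4). These keys must cancel against keys held in $Q$, which gives (5).

**Remark 2 (Relation to [1]).** The three schemes of [1, Theorem 1] correspond to $0/1$-valued $b$. In the remaining regime, [1] states the bounds $e^*\le R^*_{Z_\Sigma}\le e^*+b^*$, with $e^*$ and $b^*$ as defined there. Example 1 lies in that regime with $e^*=b^*=2m$, whereas $\rho^*=3m$. Each bound is thus off by $K/6$.

Two statements of [1] also need correction. Our proofs use neither.

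- The maximum defining $e^*$ must be restricted to disjoint protected and colluding sets. With three single-user servers and $\mathcal S=\mathcal T=\{\emptyset,\{1\}\}$, the unrestricted maximum is $2$, but $\rho^*=1$.
- The bound $R_{Z_\Sigma}\ge e^*$ of [1, Proposition 1] fails under full protection with no collusion and $V_u=V\ge2$. There $e^*=U+V-1$, but the optimum is $U+V-2$ [2].

**Theorem 2.** *For any backbone, assume full protection and anchored collusion. Let*

$$\sigma^*=\min_\mu\ \max_{A\in\mathcal A}\ \big\{\kappa_A-|A|+\mathbb E_{\tau\sim\mu}\deg_\tau(A)\big\},\tag{7}$$

*where $\mu$ ranges over distributions on labeled trees. Every scheme has $R_{Z_\Sigma}+R_\Theta\ge\sigma^*$, and $(R_X,R_{Z_\Sigma},R_\Theta)=(1,\sigma^*,0)$ is achievable.*

**Corollary 2.** *Assume full protection, $V_u=V$ and singleton coalitions, and let any $t\le(U-1)(V-1)$ users collude. If the channels are all $d$-subsets of $[U]$, where $2\le d\le U$, the optimal coin-free key rate is*
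$$V+t-1+\frac{d(U-1)}U.$$

*Proof.* Collusion is anchored, with $\kappa_{\{u\}}=V+t$. Every labeled tree has $\sum_u\deg_\tau(\{u\})=d(U-1)$. Permuting the servers uniformly at random makes the expected degrees equal. ∎

The case $d=U$ recovers the broadcast value in [2], and $d=2$ gives $V+t+1-2/U$.

**Theorem 3.** *Let the channels be all pairs of servers. Assume full protection and $V_u=V$. Let any set of at most $s$ servers collude with any set of at most $t$ users, where $1\le s\le U-1$ and $0\le t\le K-2$. Put*
$$r=\min\{U-s,\ K-sV-t\},\qquad\theta=\frac{s(U-1)}{U-s}.$$
*The optimal region is given by $R_X\ge1$, $R_\Theta\ge0$ and*

$$R_{Z_\Sigma}\ge\min\{sV+t,\ K-1\}+\frac sU\,(r-1)_+\Big(1-\frac{R_\Theta}\theta\Big)_+.\tag{8}$$

**Remark 3.** The anchoring hypothesis cannot be dropped from Theorem 2. For pairwise links with $U=4$ and $V=s=t=1$, (8) gives coin-free rate $9/4$, while $\sigma^*=5/2$.

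## IV. Proof of Theorem 1

### A. Converse Proof of Example 1

Let $Q\subset\mathcal K_3$ be any pair and let $T=\mathcal K_3\setminus Q$. Lemma 2 below gives
$$H(Z_P\mid Z_T)\ge(m+1)L,\qquad H(Z_Q\mid Z_{\mathcal K_3\setminus Q})\ge L.$$
Split $T$ into $2m-1$ pairs and apply the second inequality to each. The chain rule gives $H(Z_T)\ge(2m-1)L$, so $H(Z_\Sigma)\ge3mL$.

### B. Achievability Proof of Example 1

Set $b_i=1/2$ on $\mathcal K_3$. Every $Q$ contains two users of $\mathcal K_3$, so (5) holds. The right side of (4) is at most $(m+1)+(2m-1)$ if $T\subseteq\mathcal K_3$, and at most $2m$ if $T\subseteq P$. Thus $\rho^*\le3m$.

For $m=1$, take $q=3$ and $L=2$, with $P=\{1,2\}$ and $\mathcal K_3=\{3,4,5,6\}$. From six independent uniform symbols, form
$$Z_1=(\xi_1,\xi_2),\quad Z_3=(\xi_3,0),\quad Z_4=(0,\xi_4),\quad Z_5=(\xi_5,\xi_5),\quad Z_6=(\xi_6,2\xi_6),$$
and choose $Z_2$ so that the keys sum to zero. Given any two keys of $\mathcal K_3$, the pair $(Z_1,Z_2)$ is uniform. This is property (14) below, from which Section VII derives security.

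### C. General Converse Proof of Theorem 1

For $D\subseteq[U]$, let $\delta D$ be the set of channels meeting both $D$ and its complement.

**Lemma 1.** *In every correct scheme:*

*(a) $W_i$ is a function of $(X_i,Z_i)$;*

*(b) for $\emptyset\ne D\subsetneq[U]$, the sum $W^+_{\mathcal K_D}$ is a function of $(M_{\delta D},Z_{\mathcal K_D})$.*

*Proof.* For (b), take two outcomes $\omega,\omega'$ of positive probability that agree on $M_{\delta D}$ and $Z_{\mathcal K_D}$. Form a third by taking $W_{\mathcal K_D}$ and $\Theta_D$ from $\omega'$, and the source key, the other inputs and the other coins from $\omega$. By independence it has positive probability.

In this outcome, the users of $D$ send what they send in $\omega'$, and the other users send what they send in $\omega$. By induction over transmissions the same holds for the servers, because the two sides hear each other only on $\delta D$, where $\omega$ and $\omega'$ agree.

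A server outside $D$ therefore has the same view as in $\omega$ and decodes the same total. Hence $W^+_{\mathcal K_D}$ is the same in $\omega$ and $\omega'$. For (a), take outcomes that agree on $(X_i,Z_i)$ and replace only $W_i$. ∎

If $D$ is a component in Definition 1, then $\delta D\subseteq\partial A$. Consequently,

$$H(W_B^+\mid G_A,Z_B)=0\quad\text{for all }B\in\Pi_A.\tag{9}$$

**Lemma 2.** *Every configuration satisfies*

$$H(Z_J\mid Z_T)\ge|\mathcal J|L,\tag{10}$$
$$H(Z_Q\mid Z_T)\ge L\quad\text{if }\mathcal J\ne\emptyset.\tag{11}$$

*Proof.* Put $S=J\setminus T$ and $C=(G_A,W^+,W_T,Z_T)$. Since $Q\ne\emptyset$, the inputs $W_S$ are independent of $(W^+,W_T,Z_T)$. By (3), they are independent of $C$. So if $F$ is a function of $W_S$ and also a function of $(C,Z_E)$ for some set $E$ of users, then
$$H(F)=I(F;Z_E\mid C)\le H(Z_E\mid Z_T).$$

For (10), take $F=(W^+_{B\setminus T})_{B\in\mathcal J}$ and $E=J$, and use (9). The sets $B\setminus T$ are disjoint and nonempty, so $H(F)=|\mathcal J|L$.

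For (11), take $E=Q$ and
$$F=W_S^+=W^+-W^+_{\mathcal K\setminus J}-W^+_{J\cap T}.$$
Here (9) applies because $\mathcal K\setminus J$ is a union of blocks and is contained in $Q\cup T$. ∎

*1) Proof of $R_X\ge1$.* Lemma 1(a) gives $L=I(W_i;X_i\mid Z_i)\le H(X_i)$.

*2) Proof of $R_{Z_\Sigma}\ge\rho^*$.* Let $O=\mathcal K\setminus P$. If $T\in\mathcal T$ and $i\in T\cap P\cap\mathcal K_u$, then $(\{u\},T\setminus\{i\},\{\{i\}\})$ is a configuration. Hence $H(Z_i\mid Z_{T\setminus\{i\}})\ge L$ by (10), and the chain rule gives

$$H(Z_T)\ge H(Z_{T\cap O})+|T\cap P|L.\tag{12}$$

Order $O$, and for $i\in O$ put $\beta_i=H(Z_i\mid Z_{\{j\in O:j<i\}})/L$. For $E\subseteq O$, the chain rule and the fact that conditioning reduces entropy give

$$H(Z_E\mid Z_{O\setminus E})\le\beta(E)L\le H(Z_E).\tag{13}$$

Set $b_i=\min\{1,\beta_i\}$ on $O$ and $b_i=1$ on $P$. For every configuration, (10), (12) and (13) yield
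$$H(Z_\Sigma)\ge H(Z_T)+H(Z_J\mid Z_T)\ge\big(b(T)+|\mathcal J|\big)L.$$
This is (4) with $\rho=R_{Z_\Sigma}$.

Constraint (5) is immediate if $Q$ meets $P$. Otherwise $Q\subseteq O$, and $O\setminus Q\subseteq T$ because $J\setminus T\subseteq P$. Then
$$\beta(Q)L\ge H(Z_Q\mid Z_{O\setminus Q})\ge H(Z_Q\mid Z_T)\ge L.$$
Truncating each $\beta_i$ at $1$ preserves the inequality $\beta(Q)\ge1$. Thus $(R_{Z_\Sigma},b)$ is feasible. ∎

### D. General Achievability Proof of Theorem 1

We work over an extension field $\mathbb F=\mathbb F_{q^\alpha}$ with $\alpha$ sufficiently large. For $L=\ell\alpha$, we identify inputs additively with vectors in $\mathbb F^\ell$. The next lemma shortens a source key while preserving the distributions of prescribed linear observations.

**Lemma 3.** *Let $\Phi_1,\dots,\Phi_n$ be linear maps of rank at most $\nu$ on a finite-dimensional $\mathbb F$-space $\mathcal C$, and let $|\mathbb F|>n\nu$. There is a linear map $\Gamma:\mathbb F^\nu\to\mathcal C$ such that, for uniform $\xi\in\mathbb F^\nu$, each $\Phi_k\Gamma\xi$ is uniform on $\Phi_k(\mathcal C)$.*

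*Proof.* For each $k$, some $\Gamma$ gives $\operatorname{rank}\Phi_k\Gamma=\operatorname{rank}\Phi_k$. A minor witnessing this is a nonzero polynomial of degree at most $\nu$ in the entries of $\Gamma$. The product of these minors has degree less than $|\mathbb F|$, so it is nonzero at some $\Gamma$ by the Schwartz–Zippel lemma [15]. ∎

*1) Keys.* Take a rational optimum $(\rho^*,b)$ with common denominator $\ell$. Split an $\ell\times\ell b(\mathcal K)$ Vandermonde matrix with distinct nodes into submatrices $F_i$ with $\ell b_i$ columns. Let
$$\mathcal C=\Big\{(\zeta_i)_{i\in\mathcal K}:\ \zeta_i\in\mathbb F^{\ell b_i},\ \sum_iF_i\zeta_i=0\Big\}.$$
For each configuration with $\mathcal J\ne\emptyset$, define
$$\Phi(\zeta)=\Big(\zeta_T,\ \big(\textstyle\sum_{i\in B}F_i\zeta_i\big)_{B\in\mathcal J}\Big).$$

This map takes $\mathcal C$ onto $\mathbb F^{\ell(b(T)+|\mathcal J|)}$. To see this, first prescribe $\zeta_T$. Each $B\setminus T$ contains a user of $P$, whose $F_i$ is invertible, so each block sum can be prescribed. By (5), the users of $Q$ have at least $\ell$ columns, so $\zeta_Q$ can then be chosen to make the total zero.

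By (4), all these maps have rank at most $\nu=\ell\rho^*$. Take $\Gamma$ from Lemma 3, let $Z_\Sigma$ be uniform on $\mathbb F^\nu$, and put $\zeta=\Gamma Z_\Sigma$ and $Z_i=F_i\zeta_i$. The keys sum to zero, and for every configuration

$$(Z_B^+)_{B\in\mathcal J}\ \text{ is uniform and independent of }Z_T.\tag{14}$$

User $i$ sends $X_i=W_i+Z_i$, and server $u$ forms $Y_u=X^+_{\mathcal K_u}$. Thus $R_X=1$, $R_{Z_\Sigma}=\rho^*$ and $\sum_uY_u=W^+$.

*2) Second hop.* The servers compute $\sum_uY_u$ in one of three ways.

- **Broadcast.** If $\mathcal E=\{[U]\}$, server $u$ broadcasts $Y_u$.
- **Tree protocol.** Given a rooted labeled tree, server $u$ computes $m_u=Y_u+\sum_{v\text{ child of }u}m_v$. A non-root server sends $m_u$ on the label of its parent edge. The root obtains $W^+$, which is then passed down the tree. For an acyclic backbone, root the incidence tree at a server, and join every other server $u$ to the parent of its parent channel $e_u$, with label $e_u$.
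- **Pad protocol.** On any backbone, for each channel $e$ and each pair $u<v$ in $e$, server $u$ draws a uniform pad in $\mathbb F^\ell$ and sends it on $e$. The pad is subtracted from $Y_u$ and added to $Y_v$. The resulting values $\tilde Y_u$ are forwarded to all servers, which add them.

All three are correct, and only the last uses coins. Their security is proved in Section VII.

Corollary 1 follows by using broadcast, which has $R_Y=1$. The bound $R_Y\ge1$ holds because, given the keys and all other inputs, another server must recover an input of cluster $u$ from the broadcast of server $u$.

## V. Proof of Theorem 2

### A. Achievability Proof of Example 2

**Example 2.** Three servers with one user each are joined pairwise by private links. All inputs are protected and there is no collusion. Here $\rho^*=1$ and $\sigma^*=4/3$.

Take $L=3$, and aggregate coordinate $j$ along the star centered at server $j$. Let $(\xi_1,\xi_2,\xi_3)$ and $(\xi'_1,\xi'_2,\xi'_3)$ be independent uniform zero-sum triples, which require four symbols in total. With indices modulo 3, set
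$$Z_{j+1}(j)=\xi_j,\qquad Z_{j+2}(j)=\xi'_j,\qquad Z_j(j)=-\xi_j-\xi'_j.$$
Given $W^+$, the view of server $k$ is determined by four symbols. They are masked by $\xi_k,\xi_{k-1},\xi'_k,\xi'_{k+1}$, which are independent and uniform. The scheme is therefore secure at rate $4/3$.

Each star on its own would need rate 2. The saving comes from sharing one source key across different trees.

### B. General Converse Proof of Theorem 2

Fix a scheme and anchors $N$. Put $\Omega=(Z_\Sigma,\Theta_{[U]})$. For $\mathcal F\subseteq\mathcal E$, define
$$h(\mathcal F)=\frac1L\,H(M_{\mathcal F}\mid\Omega,W_{\mathcal K\setminus N},W^+),$$
and let $c(\mathcal F)$ be the number of components of the backbone after $\mathcal F$ is deleted. Then

$$h(\mathcal F)\ge c(\mathcal F)-1.\tag{15}$$

Indeed, if $c(\mathcal F)\ge2$, then $(M_{\mathcal F},\Omega)$ determines the input sum of every component by Lemma 1(b). Every component contains an anchor, so under the conditioning these sums are uniform subject to their total.

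**Lemma 4.** *For every $A\in\mathcal A$,*

$$R_{Z_\Sigma}+R_\Theta\ge\kappa_A-|A|+h(\partial A).\tag{16}$$

*Proof.* By anchoring and closure under subsets, some $T\in\mathcal T$ is disjoint from $N\cup\mathcal K_A$ and has $|T|=\kappa_A-|\mathcal K_A|$. We have
$$
\begin{aligned}
H(\Omega\mid Z_T)&\ge H(G_A\mid W,Z_T)\\
&=H(G_A\mid W^+,W_T,Z_T)\\
&\ge H(W_{\mathcal K_A\setminus N},M_{\partial A}\mid W^+,W_T,\Omega)\\
&\ge\big(|\mathcal K_A|-|A|+h(\partial A)\big)L.
\end{aligned}
$$
The first line holds because $G_A$ is a function of $(W,\Omega)$. The second is (3) with $S=\mathcal K$. The third conditions on $\Omega$ and uses Lemma 1(a). The fourth uses the chain rule and $T\cap N=\emptyset$. Adding $H(Z_T)\ge|T|L$ from (12) proves (16). ∎

**Lemma 5.** *For any weights $\lambda_A\ge0$, some labeled tree $\tau$ satisfies*
$$\sum_A\lambda_A\deg_\tau(A)\le\sum_A\lambda_Ah(\partial A).$$

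*Proof.* Give channel $e$ the weight $\sum_{A:\,e\in\partial A}\lambda_A$. List the channels as $e_1,\dots,e_n$ with weights $w_1\ge\dots\ge w_n$. Put $w_{n+1}=0$ and $\mathcal F_k=\{e_1,\dots,e_k\}$.

Build $\tau$ by Kruskal's rule. Scan $e_n,\dots,e_1$, and add edges labeled by the current channel, without creating cycles, until its members are connected. Just before $e_k$ is scanned, the forest has $c(\mathcal F_k)$ components. So exactly $c(\mathcal F_k)-1$ edges receive labels in $\mathcal F_k$. By (15) and summation by parts,
$$
\begin{aligned}
\sum_A\lambda_A\deg_\tau(A)&=\sum_k(w_k-w_{k+1})\big(c(\mathcal F_k)-1\big)\\
&\le\sum_kw_k\big(h(\mathcal F_k)-h(\mathcal F_{k-1})\big)\\
&=\sum_A\lambda_A\sum_{k:\,e_k\in\partial A}\big(h(\mathcal F_k)-h(\mathcal F_{k-1})\big).
\end{aligned}
$$
Each increment is the normalized entropy of $M_{e_k}$ conditioned additionally on $M_{\mathcal F_{k-1}}$. Dropping the channels outside $\partial A$ from this conditioning shows, by the chain rule, that the inner sum is at most $h(\partial A)$. ∎

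By the minimax theorem, there is a probability vector $\lambda$ on $\mathcal A$ with
$$\sigma^*=\min_\tau\sum_A\lambda_A\big(\kappa_A-|A|+\deg_\tau(A)\big).$$
Averaging (16) with these weights and applying Lemma 5 gives $R_{Z_\Sigma}+R_\Theta\ge\sigma^*$. ∎

### C. General Achievability Proof of Theorem 2

*1) The multi-tree scheme.* Given rooted labeled trees $\tau_1,\dots,\tau_\ell$, let $X_i=W_i+Z_i$ and run the tree protocol of $\tau_j$ on coordinate $j$. The view is then $G_A=\Psi_AX_{\mathcal K}$ for a linear map $\Psi_A$.

Let $\mathcal C_0=\{z\in(\mathbb F^\ell)^{\mathcal K}:z^+_{\mathcal K}=0\}$. Suppose that all the maps

$$z\mapsto(\Psi_Az,z_T),\qquad A\in\mathcal A,\ T\in\mathcal T,\tag{17}$$

have rank at most $\nu$ on $\mathcal C_0$. Apply Lemma 3 to them, and put $Z_{\mathcal K}=\Gamma Z_\Sigma$ with $Z_\Sigma$ uniform on $\mathbb F^\nu$. The scheme is correct, uses no coins, and has $R_X=1$ and $R_{Z_\Sigma}=\nu/\ell$. Section VII shows that it gives full protection.

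*2) The rank bound.* Consider one coordinate, with tree $\tau$. On $\mathcal C_0$, the root's value and all downward transmissions vanish. The coalition hears $\deg_\tau(A)$ upward transmissions.

For each $u\in A$, these determine $z^+_{\mathcal K_u}=m_u-\sum_{v\text{ child of }u}m_v$, since every tree edge at $u$ has its label in $\partial A$. Hence $z_{\mathcal K_A}$ adds at most $|\mathcal K_A|-|A|$ to the rank, and $z_T$ adds at most $|T\setminus\mathcal K_A|$. The rank in this coordinate is therefore at most
$$\kappa_A-|A|+\deg_\tau(A).$$

Choose a rational optimum $\mu$ of (7), and list $\ell$ trees with frequencies $\mu$. Summing over coordinates shows that $\nu=\ell\sigma^*$ suffices. ∎

## VI. Proof of Theorem 3

A coalition $A$ now has $|A|V$ singleton blocks and one further block. In a configuration, $\mathcal J$ omits at least one block, and $Q\ne\emptyset$. Hence $|\mathcal J|+|T|\le\min\{sV+t,K-1\}$.

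Equality is attained when $|A|=s$, $\mathcal J$ consists of the singletons of $\mathcal K_A$, and $T$ consists of $\min\{t,K-sV-1\}$ users outside $\mathcal K_A$. So $\rho^*=\min\{sV+t,K-1\}$.

### A. Converse Proof

Theorem 1 gives $R_X\ge1$ and $R_{Z_\Sigma}\ge\rho^*$, so we may assume $r\ge2$. Fix one user in each cluster. Let $N$ be the set of these users, and put $N_D=N\cap\mathcal K_D$. For $|A|=s$ and $D\subseteq[U]\setminus A$, define
$$g_A(D)=\frac1L\,I(G_A;W_{N_D}\mid Z_\Sigma,W_{\mathcal K\setminus N_D}).$$
Let $\gamma_k$ be its average over all such pairs $(A,D)$ with $|D|=k$.

*1) Bounding the key by $\gamma_r$.* For $|D|=r$, choose $T$ of size $t$ disjoint from $\mathcal K_A\cup N_D$. This is possible because $r\le K-sV-t$. Then
$$
\begin{aligned}
H(Z_\Sigma\mid Z_T)&\ge I(G_A,Z_\Sigma;W\mid W^+,W_T,Z_T)\\
&\ge I(G_A;W\mid W^+,W_T,Z_\Sigma)\\
&=I(G_A;W\mid W_T,Z_\Sigma)-L\\
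&\ge\big(sV+g_A(D)-1\big)L.
\end{aligned}
$$
The first line uses (3), and the third uses (2). The last expands $W$ by the chain rule, with $W_{\mathcal K_A}$ first and $W_{N_D}$ last, and uses Lemma 1(a). Adding (12) and averaging gives

$$R_{Z_\Sigma}\ge sV+t+\gamma_r-1.\tag{18}$$

*2) Concavity.* Correctness gives $\gamma_1=1$. For $u\notin A\cup D$,
$$g_A(D\cup\{u\})-g_A(D)=1-\frac1L\,H\big(W_{N_{\{u\}}}\mid G_A,Z_\Sigma,W_{\mathcal K\setminus N_{D\cup\{u\}}}\big).$$
This does not increase as $D$ grows. Averaging, as in the proof of Han's inequality, shows that $\gamma_k$ is concave in $k$. Therefore

$$\gamma_r-1\ge\frac{r-1}{U-s-1}\,(\gamma_{U-s}-1).\tag{19}$$

*3) Bounding $\gamma_{U-s}$.* Put $\Xi=(Z_\Sigma,W_{\mathcal K\setminus N})$ and $\eta=H(M_{\mathcal E}\mid Z_\Sigma,W)/L$. Note that $\eta\le R_\Theta$. By Lemma 1(a) and (2),
$$\big(s+g_A([U]\setminus A)\big)L=I(G_A;W_N\mid\Xi)\ge L+H(M_{\partial A}\mid\Xi,W^+)-\eta L.$$
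By Lemma 1(b), $(M_{\mathcal E},\Xi)$ determines $W_N$. Hence $H(M_{\mathcal E}\mid\Xi,W^+)=(U-1+\eta)L$.

Each link belongs to $\partial A$ for a fraction
$$\pi=1-\frac{(U-s)(U-s-1)}{U(U-1)}$$
of the $s$-sets $A$. By the conditional form of Shearer's lemma [6, Lemma 2], the average of $H(M_{\partial A}\mid\Xi,W^+)$ is at least $\pi H(M_{\mathcal E}\mid\Xi,W^+)$. Thus

$$\gamma_{U-s}-1\ge\pi(U-1+\eta)-\eta-s=(U-s-1)\,\frac sU\Big(1-\frac\eta\theta\Big).\tag{20}$$

Combining (18)–(20) with $\eta\le R_\Theta$ and $R_{Z_\Sigma}\ge\rho^*$ proves (8). ∎

### B. Achievability Proof

*1) No coins.* Use the multi-tree scheme with the $\ell=U$ stars, each rooted at its center. If $sV+t\ge K$, take $\nu=\dim\mathcal C_0=U(K-1)$.

Otherwise, the rank of (17) is nondecreasing in $A$ and in $T\cup\mathcal K_A$. It therefore suffices to consider $|A|=s$ and a set $T$ of $t$ users outside $\mathcal K_A$. A coordinate whose center is outside $A$ has rank at most $sV+t$.

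In each of the other $s$ coordinates, the coalition also sees the sums of the clusters outside $A$. At most $r$ of these clusters are not contained in $T$. The zero-sum condition determines one of their sums from the others and $z_{T\cup\mathcal K_A}$. So $\nu=U(sV+t)+s(r-1)$ suffices.

This attains (8) at $R_\Theta=0$, and it settles the case $r\le1$.

*2) Coin rate $\theta$.* If $r\ge2$, then $s\le U-2$. We use the following result of Sun [6, Theorem 1 and (6)].

> For $U$ parties joined pairwise by private links, $s\le U-2$ and any $\mathbb F_q$, there is a protocol of some finite input length and total coin rate $s(U-1)/(U-s)$ in which one party learns the sum of independent uniform inputs. The transcript seen by any set of at most $s$ parties is conditionally independent of the inputs, given the sum and those parties' inputs and coins.

Uniform inputs take every value. So, for every input vector, the law of a coalition's coins and transcript depends only on its own inputs and the sum.

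Use the keys of Section IV-D, with $\alpha$ a multiple of this input length. Run Sun's protocol on $(Y_u)$, and let the receiving server announce the sum. The law of $G_A$ given $(W,Z_\Sigma)$ then depends only on $(X_B^+)_{B\in\Pi_A}$, so Lemma 6 below gives security. This attains $(R_{Z_\Sigma},R_\Theta)=(\rho^*,\theta)$.

Running independent copies of the two schemes on disjoint parts of the inputs gives the segment between the two points. ∎

## VII. Proof of Security

We first treat the schemes that use the keys of Section IV-D.

**Lemma 6.** *Let $X_i=W_i+Z_i$ with zero-sum keys satisfying (14). If the law of $G_A$ given $(W,Z_\Sigma)$ depends only on $(X_B^+)_{B\in\Pi_A}$, then (3) holds for $A$.*

*Proof.* Fix $S$ and $T$. By data processing, it suffices to prove (3) with $(X_B^+)_{B\in\Pi_A}$ in place of $G_A$.

Call a block *known* if it lies in $T$, *exposed* if it lies in $S\cup T$ but not in $T$, and *masked* otherwise. Not all blocks are known. Let $\mathcal J$ be the set of exposed blocks, with one omitted if there is no masked block. Then $(A,T,\mathcal J)$ is a configuration.

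Condition on $(W_{S\cup T},W^+,Z_T)$. The sums $X_B^+$ of known blocks are fixed by $(W_T,Z_T)$. The sums over blocks of $\mathcal J$ are jointly uniform by (14).

Now condition also on $Z_\Sigma$, which fixes the sums over $\mathcal J$. If masked blocks exist, the inputs outside $S\cup T$ are uniform subject to a fixed total. All of them lie in masked blocks, and each masked block contains one. Hence the masked block sums are uniform subject to $\sum_BX_B^+=W^+$. If no masked block exists, this equation determines the one remaining sum.

Thus, given $(W_{S\cup T},W^+,Z_T)$, the block sums are uniform over all tuples that have total $W^+$ and the prescribed values on known blocks. This law depends only on $(W^+,W_T,Z_T)$. ∎

We now check the hypothesis of Lemma 6 for the three second hops of Section IV-D.

*Broadcast.* Every cluster is a union of blocks, so $G_A$ is a function of the block sums.

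*Tree protocol on an acyclic backbone.* Let $D_u$ consist of $u$ and its descendant servers, so that $m_u=X^+_{\mathcal K_{D_u}}$. Acyclicity gives $\delta D_u=\{e_u\}$. If $A$ hears $m_u$, then $e_u\in\partial A$, so $\mathcal K_{D_u}$ is a union of blocks. All downward transmissions equal $X^+_{\mathcal K}$. Again $G_A$ is a function of the block sums.

*Pad protocol.* The view is a function of $X_{\mathcal K_A}$, the pads on $\partial A$ and $(\tilde Y_u)_{u\notin A}$. These pads are independent of $(W,Z_\Sigma)$. Condition on them and on $(W,Z_\Sigma)$.

In each component $D$ of Definition 1, the remaining pads lie on the edges of a connected multigraph on $D$. Its signed incidence map is onto the zero-sum vectors. Hence $(\tilde Y_u)_{u\in D}$ is uniform subject to its total, independently across components. That total is $X^+_{\mathcal K_D}$ plus a signed sum of pads on $\partial A$. So the law of $G_A$ depends only on the block sums.

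It remains to treat the multi-tree scheme. Let $Z'$ be uniform on $\mathcal C_0$ and independent of $W$. By Lemma 3, $(\Psi_AZ_{\mathcal K},Z_T)$ has the same law as $(\Psi_AZ',Z'_T)$. Since $G_A=\Psi_AW+\Psi_AZ_{\mathcal K}$, replacing the keys by $Z'$ leaves the law of $(W,G_A,Z_T)$ unchanged.

With keys $Z'$, and given $(W,Z'_T)$, the message vector is uniform on
$$\{x:\ x_T=W_T+Z'_T,\ x^+_{\mathcal K}=W^+\}.$$
This set depends only on $(W^+,W_T,Z'_T)$, so (3) holds with $S=\mathcal K$. This completes the proofs of Theorems 1–3. ∎

## VIII. Conclusion

One linear program gives the source key rate of multi-server secure aggregation in every regime of [1]. The same program is exact for colluding, interactive servers on every connected backbone if server coins are free, and on every acyclic backbone without coins. Under full protection and anchored collusion, the coin-free rate of any backbone is the spanning-tree value (7).

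We have not determined the coin-free rate on backbones with cycles for general $(\mathcal S,\mathcal T)$. It lies between $\rho^*$ and $\sigma^*$, because the construction of Section V-C uses neither hypothesis of Theorem 2. Example 2 and Remark 3 show that neither bound is always tight.
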